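# Optimal Trade-offs for Private Proofs of Proximity for Distribution Properties

Claude

*Autonomous unpublished manuscript*

**Abstract**

A verifier holding a sensitive sample from a distribution over $k$ elements asks an untrusted prover to tag $m$ random elements with their probabilities. The tags must have accuracy $\alpha$, the communication must be $\tilde O(m)$ bits, and the interaction must be $\varepsilon$-differentially private. For constant $\alpha$, Canonne, Gentle, Polgar, and Singh (2026) achieve this with $\tilde O(k/\sqrt{m\varepsilon}+k/(m\varepsilon))$ samples. We show that, throughout the sublinear regime, the optimal number of samples is

$$\frac{k}{\alpha^2\sqrt m}+\frac{\sqrt k}{\alpha\sqrt\varepsilon}+\frac{k}{\alpha^2m\varepsilon}.$$

A two-message public-coin protocol attains this bound up to a constant factor. It also protects the prover's data, at an optimal sample cost for the prover. Our lower bounds allow secret coins and any number of rounds. They match both privacy terms up to constants, and the first term up to logarithms. We also show that $\tilde\Omega(k/(m\varepsilon))$ samples remain necessary for the yes/no task of tolerant uniformity verification.

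**Contents**

1. Introduction
2. Preliminaries
3. Generating tagged samples
4. Lower bounds

## 1 Introduction

Proofs of proximity for distributions, introduced by Chiesa and Gur [CG18], let a party with little data (Arthur) check statistical claims made by a party with a lot of it (Merlin). Many such proofs are built from *tagged samples*: domain elements accompanied by verified approximations of their probabilities.

When the data is sensitive, the conversation should also be differentially private [DDTZ26; CGPS26]. Four quantities then compete: Arthur's sample size, the communication, the privacy level, and the accuracy. This paper determines how they trade off.

### 1.1 The setting

Arthur has $n$ samples from an unknown distribution $\mathbf p$ over $[k]$. He announces $m$ uniformly random elements and interacts with Merlin. He then either rejects or outputs a tag for each of these elements. If Merlin is honest, the tags should have average relative error at most $\alpha$. No Merlin should be able to make Arthur output tags with larger error, except with small probability.

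Following [CGPS26], a protocol is *Arthur-private* if the transcript is differentially private in Arthur's samples. It is *Merlin-private* if the same holds for the honest Merlin's samples. Formal definitions are in Section 2.1.

### 1.2 Our main results and contributions

Throughout, $\alpha,\varepsilon,\varepsilon'\in(0,1]$, $1\le m\le k$, and

$$n^\star:=\frac{k}{\alpha^2\sqrt m}+\frac{\sqrt k}{\alpha\sqrt\varepsilon}+\frac{k}{\alpha^2m\varepsilon}. \tag{1}$$

We work in the sublinear regime, where $n^\star$ is at most a small constant times $k$. Our first contribution is a protocol.

**Theorem 1.1** (Informal; see Theorem 3.1)**.** *There is a two-message public-coin protocol, both $\varepsilon$-Arthur-private and $\varepsilon'$-Merlin-private, which outputs $m$ tagged samples of accuracy $\alpha$ for an arbitrary distribution. It uses $O(m\log k)$ bits, $O(n^\star)$ samples for Arthur, and $O(k/\alpha^2+k/(\alpha\varepsilon'))$ samples for Merlin.*

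The second is that neither sample complexity can be substantially improved.

**Theorem 1.2** (Informal; see Theorem 4.1)**.** *Every $\varepsilon$-Arthur-private protocol for this task with $\tilde O(m)$ communication needs $\tilde\Omega(n^\star)$ samples, even with secret coins and any number of rounds. The last two terms of (1) are necessary up to constant factors, whatever the communication. If Arthur takes at most $k$ samples, an $\varepsilon'$-private Merlin needs $\Omega(k/\alpha^2+k/(\alpha\varepsilon'))$ samples.*

There is thus a threshold at $\varepsilon=\max\{1/\sqrt m,\ \alpha^2m/k\}$. Above it, the bound (1) is within a constant factor of its value at $\varepsilon=1$. Below it, privacy dominates, and the optimal sample complexity is $\Theta(n^\star)$ with no logarithmic gap.

The bound for Merlin addresses a question in [CGPS26, Section 1.6], which asks whether a private Merlin can pay less than the cost of learning $\mathbf p$. For tagged samples he cannot.

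Tags reveal more than one bit, so one might expect decision problems to avoid the term $k/(m\varepsilon)$. Our third contribution shows that they do not.

**Theorem 1.3** (Informal; see Corollary 3.5 and Theorem 4.2)**.** *The same protocol estimates, to within $O(\alpha)$, the distance from $\mathbf p$ to any known distribution or to any label-invariant property. Conversely, any $\varepsilon$-Arthur-private protocol for tolerant uniformity in which Merlin sends $c$ bits needs $\tilde\Omega(\min\{k,\ k/(c\varepsilon)\})$ samples. This holds however much Arthur sends.*

Private uniformity verification already requires $\Omega(\sqrt{k/\varepsilon})$ samples ([ASZ18]; see [CGPS26, footnote 6]). Hence, for constant accuracy and $\varepsilon\le1/\sqrt m$, verifying label-invariant properties with $\tilde O(m)$ bits takes $\tilde\Theta(\sqrt{k/\varepsilon}+k/(m\varepsilon))$ samples in the worst case.

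### 1.3 Comparison with [CGPS26]

The closest earlier result is [CGPS26, Theorems 1.2 and 3.2]. It produces "$\tau$-approximate" tags when $n\le m$, for distributions satisfying three regularity assumptions, which are arranged by modifying $\mathbf p$. Our guarantee with $\alpha=\Theta(\tau^3)$ implies theirs (Remark 2.3). The two bounds are the sums of the following terms, with their logarithmic factors omitted.

| | Statistical term | First privacy term | Second privacy term |
|---|---|---|---|
| [CGPS26] | $\dfrac{k}{\tau^{12}\sqrt m}$ | $\dfrac{k}{\tau^{4}\sqrt{m\varepsilon}}$ | $\dfrac{k}{\tau^{7}m\varepsilon}$ |
| Theorem 3.1 | $\dfrac{k}{\tau^{6}\sqrt m}$ | $\dfrac{\sqrt k}{\tau^{3}\sqrt{\varepsilon}}$ | $\dfrac{k}{\tau^{6}m\varepsilon}$ |

The main gain is the factor $\sqrt{k/m}$ in the middle column. For example, take $m=k^{0.8}$ and $\varepsilon=k^{-0.2}$. Their protocol uses about $k^{0.7}$ samples. Ours uses $O(k^{0.6})$, which is no more than theirs uses without privacy. We also allow $m<n$ and make no assumption on $\mathbf p$.

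### 1.4 Technical overview

#### 1.4.1 Overview of the protocol

The protocol of [CGPS26] counts collisions among the $m$ tagged elements. There are only about $n^2m/k^2$ of these, and they must outnumber the privacy noise $1/\varepsilon$. We use the collisions in the *whole* sample, of which there are about $n^2/k$ or more, even though almost none are tagged.

To do so, Arthur grades Merlin's claims with a proper scoring rule, so that the truth maximizes the expected score. This helps only if Arthur knows what the maximum is. We design the rule so that the maximum, averaged over Arthur's coins, equals the expected fraction of repeats in his sample. Arthur then checks that Merlin's score nearly reaches the fraction of repeats he observes.

Lying by $\alpha$ costs Merlin about $\alpha^2n/k$ in score. The test statistic fluctuates by about $1/\sqrt m$ and has sensitivity $O(1/n+1/m)$. Requiring

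$$\frac{\alpha^2n}{k}\gtrsim\frac1{\sqrt m}+\frac1{n\varepsilon}+\frac1{m\varepsilon}$$

gives the three terms of (1).

#### 1.4.2 Overview of the lower bounds

For the tagging task, a cheating Merlin follows the honest strategy for a perturbed distribution. If the perturbation has size $\alpha$ and almost no drift, a private Arthur notices it only at second order. This explains the powers of $\alpha$ in the privacy terms. For the statistical term, the second-order effect is hidden by a compensating change to heavier elements, and exposing it requires a long conversation.

For the decision problem, we study the value of the game as a function of a single probability $\mathbf p(x)$. We replace each maximum over Merlin's moves by an $\ell_{2c}$ norm, which changes the value by a factor of at most $\sqrt2$. Privacy confines the complex extension of every transcript probability to a thin sector. Sums and $\ell_{2c}$ norms preserve that sector, so the smoothed value is analytic regardless of the number of rounds. It therefore cannot separate two priors with matching moments.

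### 1.5 Further prior work

Herman and Rothblum [HR22; HR23] verify label-invariant properties with $\tilde O(\sqrt k)$ samples and communication, using messages that reveal Arthur's samples. Herman [Her24] gave a public-coin tagging protocol of cost $\tilde O(k^{2/3})$. Du, Dwork, Tankala, and Zhang [DDTZ26] introduced private verification and made that protocol $(\varepsilon,\delta)$-private at cost $\tilde O((k/\varepsilon)^{2/3})$. The authors of [CGPS26] report a gap in the step of [Her24] that turns tags into a distance estimate, and repair it for distributions without heavy elements. Corollary 3.5 needs no such restriction.

For public-coin protocols with $c$ bits, [CG18] combined with [VV11] gives $nc=\tilde\Omega(k)$ for tolerant uniformity. For private protocols, Theorem 4.2 gains a factor $1/\varepsilon$ and allows secret coins. Linear lower bounds on the samples of a non-private prover appear in [HR25].

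Several of our ingredients are borrowed.

- Proper scoring rules are classical [Sav71], and were used to reward provers in [AM12].
- Merlin's list is a form of threshold sampling [DLT05]. Splitting heavy elements comes from [DK16] and is also used in [CGPS26].
- Coincidence counts of low sensitivity were used for testing in [Pan08], and for private testing in [ADR18; ASZ18].
- Coupling lower bounds for private testing, including the term $\sqrt k/(\alpha\sqrt\varepsilon)$, are due to [ASZ18].
- A trade-off $c\approx k^2/n^2$ for two-party closeness testing was proved in [AMN19]. Section 4.3 adapts the correlation shifting and the interactive data-processing argument of [HLPS19; LCV17].
- Moment matching through polynomial approximation is standard [WY16], as is applying Lindeberg's method to a smoothed maximum [Cha05].

### 1.6 Discussion and future directions

Our results have the following limits.

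- The lower bounds are for pure differential privacy, and the first term of (1) is matched only up to logarithms.
- The dependence on $\alpha$ is proved optimal for tagging protocols that announce their points first, as those of [Her24; DDTZ26; CGPS26] do. It may be better for decision problems.
- The secret-coin result [CGPS26, Theorem 1.3] simulates an arbitrary tester on tagged samples drawn exactly from $\mathbf p$. We do not provide that stronger functionality.

### 1.7 AI methodology

The results and the text of this paper were produced by an AI system. The proofs have not been machine-checked.

## 2 Preliminaries

An algorithm is *$\varepsilon$-differentially private* ($\varepsilon$-DP) if replacing one input sample changes the probability of every output event by a factor of at most $e^\varepsilon$. Adding Laplace noise of scale $\Delta/\varepsilon$ to a statistic of $\ell_1$ sensitivity $\Delta$ is $\varepsilon$-DP, and postprocessing preserves privacy [DMNS06].

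### 2.1 Defining the model

Protocols have finitely many possible transcripts. The transcript includes Arthur's final output. Unless stated otherwise, there may be any number of rounds, and Arthur's messages may depend on his samples and on secret coins.

**Definition 2.1.** A protocol is *$\varepsilon$-Arthur-private* if, for every strategy of Merlin, the transcript is $\varepsilon$-DP in Arthur's samples. It is *$\varepsilon'$-Merlin-private* if the honest Merlin accesses $\mathbf p$ only through samples and, for every strategy of Arthur, the transcript is $\varepsilon'$-DP in those samples.

We measure relative error with a floor at $1/k$. For $a,b\ge0$, let

$$\operatorname{err}(a,b):=\frac{|a-b|}{\max\{a,b\}+1/k}=1-\exp\left(-\left|\ln\frac{a+1/k}{b+1/k}\right|\right).$$

The second expression shows that $\operatorname{err}$ is a metric. It is the error measure of [HR23; Her24], applied to the even mixture of $\mathbf p$ and the uniform distribution $\mathbf u_k$.

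**Definition 2.2.** Let $S\subseteq[k]$ have size $m$. Nonnegative tags $(q_x)_{x\in S}$ are *$\alpha$-accurate for $\mathbf p$* if $\frac1m\sum_{x\in S}\operatorname{err}(\mathbf p(x),q_x)\le\alpha$.

In an *$(m,\alpha)$-tagging protocol*, Arthur starts by announcing a uniformly random $m$-subset $S$, independent of his samples. He ends by outputting reject or tags for $S$. For every $\mathbf p$:

- (Completeness) With the honest Merlin, he outputs $\alpha$-accurate tags with probability at least $2/3$.
- (Soundness) With any Merlin, he outputs tags that are not $\alpha$-accurate with probability at most $1/3$.

**Remark 2.3.** In [CGPS26], all probabilities are at least $\tau/k$, and a $1-\tau$ fraction of the tags must be within a factor $1\pm\tau$ of the truth. Accuracy $\alpha=\tau^3/4$ implies this. By Markov's inequality, a $1-\tau$ fraction of the tags have $\operatorname{err}\le\tau^2/4$, and these satisfy $|q_x-\mathbf p(x)|\le\frac{\tau^2}3(\mathbf p(x)+1/k)\le\tau\mathbf p(x)$.

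To obtain $m$ independent uniform points, Arthur can draw their pattern of repetitions and fill it with random distinct members of $S$. Each point is then uniform in $S$, so by Markov's inequality this costs only a constant factor in $\alpha$.

### 2.2 Useful notions and notation

We write $p_x=\mathbf p(x)$, and $e_t$ for the point mass at $t$. Integrals are oriented, so $\int_b^a=-\int_a^b$. Information is measured in nats. We use the following standard facts.

- **Efron–Stein** [BLM13, Theorem 3.1]. Let $Z$ be a function of independent variables, and let $Z^{(i)}$ not depend on the $i$-th. Then $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z^{(i)})^2$.
- **Markov brothers.** A real polynomial $Q$ of degree at most $d$ satisfies $\max_{[0,K]}|Q'|\le\frac{2d^2}K\max_{[0,K]}|Q|$.
- **Carathéodory.** If $f(w)=\sum_ja_jw^j$ is analytic with $\operatorname{Re}f\ge0$ on $|w|<R$, then $|a_j|\le2\operatorname{Re}f(0)/R^j$ for $j\ge1$.
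- **Pinsker and Hellinger.** We have $\|Q-P\|_1^2\le2\,\mathrm{KL}(Q\|P)$ and $\sum_j(\sqrt{Q(j)}-\sqrt{P(j)})^2\le\mathrm{KL}(Q\|P)$.

## 3 Generating tagged samples

This section proves the following.

**Theorem 3.1.** *There is an absolute constant $C$ such that, whenever $Cn^\star\le n\le k$, Algorithm 1 is an $(m,\alpha)$-tagging protocol with completeness and soundness errors at most $1/100$. It has two messages, and is public-coin, $\varepsilon$-Arthur-private and $\varepsilon'$-Merlin-private. The communication is $O(m\log k)$. Arthur takes $n+1$ samples, and Merlin takes $O(k/\alpha^2+k/(\alpha\varepsilon'))$.*

### 3.1 Setting the stage

Put $\lambda=n/k\le1$ and $\vartheta=\lambda\alpha^2/64000$. The hypothesis gives $m\ge\alpha^{-4}$ and

$$\vartheta\ge\frac C{64000}\max\left\{\frac1{\sqrt m},\frac1{n\varepsilon},\frac1{m\varepsilon}\right\}. \tag{2}$$

**The scoring rule.** Let $H(j)=\sum_{i=1}^j1/i$, and let $h(t)=\mathbb E\,H(\mathrm{Bin}(n,t))$ for $t\in[0,1]$. Then

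$$h'(t)=\mathbb E\frac n{1+\mathrm{Bin}(n-1,t)}=\frac{1-(1-t)^n}t=\sum_{i=0}^{n-1}(1-t)^i.$$

So $h'$ is nonincreasing and $th'(t)$ is nondecreasing. Since $(1-t)^n\le1/(1+nt)$,

$$\frac\lambda{t+1/k}\le\frac1{t+1/n}\le h'(t)\le\min\{n,1/t\}. \tag{3}$$

Define $D(a,b)=\int_b^a(h(a)-h(t))\,dt$. The monotonicity properties give

$$\tfrac12h'(\max\{a,b\})\,(a-b)^2\le D(a,b)\le\tfrac n2(a-b)^2, \tag{4}$$

$$D(a,0)=\int_0^ath'(t)\,dt=a-\frac{1-(1-a)^{n+1}}{n+1},\qquad D(a,0)\le a^2h'(a)\le8D(a,a/2). \tag{5}$$

By the identity in (5), an element of probability $a$ contributes $(n+1)D(a,0)$ repeats, in expectation, to a sample of size $n+1$.

**The random weights.** Let $L=\lceil\log_2(k/m)\rceil$ and $\ell=2^{-L}/m\in(\frac1{2k},\frac1k]$. Partition $[0,1/m)$ into the cells $I_0=[0,\ell)$ and $I_j=[2^{j-1}\ell,2^j\ell)$ for $1\le j\le L$.

Independently of $S$, give each $x\in[k]$ a cell $C_x$, pairwise independently, with $\Pr[C_x=I_j]=m|I_j|$. These probabilities are multiples of $2^{-L}$, so a seed of $O(\log k)$ bits suffices. With $\varphi(t)=(1+kt)^{-2}$, set

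$$\omega_x(t)=\begin{cases}\varphi(t)\,\dfrac km\,\mathbb 1\{x\in S\}+(1-\varphi(t))\,\dfrac{\mathbb 1\{t\in C_x\}}{m|C_x|},&t<1/m,\\[2mm]1,&t\ge1/m.\end{cases}$$

Since $\int_0^\infty\varphi=1/k$, we have

$$\mathbb E\,\omega_x(t)=1,\qquad\int_0^{1/m}\omega_x\le\frac2m,\qquad\left|\int_0^q(\omega_x-1)\right|\le\frac2m\quad\text{for all }q\ge0. \tag{6}$$

**Claim 3.2.** *For fixed square-integrable functions $g_x$ on $[0,1]$, $\operatorname{Var}\big(\sum_x\int g_x\omega_x\big)\le\frac1m\sum_x\int g_x^2$.*

*Proof.* Only the range $[0,1/m)$ is random, and the contributions of $S$ and of the cells are independent.

Sampling without replacement does not increase the variance of a sum. The contribution of $S$ therefore has variance at most $\frac km\sum_x(\int g_x\varphi)^2\le\frac1m\sum_x\int g_x^2\varphi$, by Cauchy–Schwarz.

By pairwise independence, the cells contribute at most

$$\sum_{x,j}\frac1{m|I_j|}\Big(\int_{I_j}g_x(1-\varphi)\Big)^2\le\frac1m\sum_x\int g_x^2(1-\varphi).$$

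Adding the two bounds proves the claim. □

### 3.2 The algorithm, and its analysis

The honest Merlin computes an estimate $\hat{\mathbf p}$ as follows. He takes $M$ samples and adds Laplace noise of scale $2/(M\varepsilon')$ to each empirical frequency. He then clips to $[0,1]$ and rounds down to a multiple of $10^{-5}\alpha/k$. Before rounding, the expected squared $\ell_2$ error is at most $1/M+8k/(M\varepsilon')^2$. So some $M=O(k/\alpha^2+k/(\alpha\varepsilon'))$ ensures

$$\mathbb E\|\hat{\mathbf p}-\mathbf p\|_2^2\le10^{-8}\alpha^2/k. \tag{7}$$

---

**Algorithm 1** Doubly private tagging protocol

1. **Arthur:** Send $S$ and the seed for $(C_x)_{x\in[k]}$.
2. **Merlin:** Send the list of pairs $(x,\hat p_x)$ for which $x\in S$ or $\hat p_x>\inf C_x$. If there are more than $6000m$, send a failure symbol instead.
3. **Arthur:** Let $q_x$ be the value listed for $x$, or $0$ if $x$ is unlisted. Reject unless the message lists at most $6000m$ elements, each once, with values in $[0,1]$ summing to at most $2$.
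4. **Arthur:** Let $b_x=\max\{1,\lfloor mq_x\rfloor\}$. Draw $n+1$ samples, and assign each sample $x$ to an independent uniformly random *piece* $(x,j)$ with $j\in[b_x]$. Let $R$ be $n+1$ minus the number of distinct pieces seen. Let $N_{x,j}$ and $N_x=\sum_jN_{x,j}$ be the counts among the first $n$ samples.
5. **Arthur:** Compute
$$T=\frac R{n+1}-\sum_{x,j}\int_0^{q_x/b_x}\big(H(N_{x,j})-h(t)\big)\,dt-\sum_x\int_0^{q_x}\big(H(N_x)-h(t)\big)(\omega_x(t)-1)\,dt.$$
6. **Arthur:** Let $\tilde T=T+\mathrm{Lap}\big((1/n+8/m)/\varepsilon\big)$. If $\tilde T>\vartheta$, reject. Otherwise output $(q_x)_{x\in S}$.

---

For the analysis, define

$$\mathrm{Loss}_x=b_xD\Big(\frac{p_x}{b_x},\frac{q_x}{b_x}\Big)+\int_{q_x}^{p_x}(h(p_x)-h(t))(\omega_x(t)-1)\,dt,\qquad\mathrm{Loss}=\sum_x\mathrm{Loss}_x,$$

$$G=\sum_x\int_0^{p_x}(h(p_x)-h(t))(\omega_x(t)-1)\,dt.$$

The quantity $G$ does not depend on Merlin's message. By (3), (6) and Claim 3.2,

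$$\mathbb EG=0,\qquad\operatorname{Var}G\le\frac1m\sum_x\int_0^{p_x}\ln^2(p_x/t)\,dt=\frac2m. \tag{8}$$

The next lemma holds for every outcome of the coins and every message. It therefore applies even though Merlin chooses his message after seeing the coins.

**Lemma 3.3** (Every lie is penalized)**.** *Let $v_x=\max\{p_x,q_x\}$.*

1. *If $b_x=1$, then $\mathrm{Loss}_x=\int_{q_x}^{p_x}(h(p_x)-h(t))\,\omega_x(t)\,dt\ge0$.*
2. *If $b_x\ge2$, then $\mathrm{Loss}_x\ge\lambda(p_x-q_x)^2/(8v_x)$.*
3. *If $x\in S$, then $\mathrm{Loss}_x\ge\dfrac\lambda{16m}\cdot\dfrac{\operatorname{err}(p_x,q_x)^2}{1+kp_x}$.*
4. *If $p_x/b_x>4/m$, then $\mathrm{Loss}_x\ge\frac18b_xD(p_x/b_x,0)$.*

*Proof.* We drop the subscript $x$. Item 1 follows from the definition of $D$.

For item 2, note that $q/b\ge1/m$. If $p\ge1/m$, the integral in the definition of the loss vanishes. If $p<1/m$, it is at least $-D(p,1/m)$, because $\omega\ge0$. In that case $D(p,1/m)\le D(p/b,q/b)$, because $p/b\le p<1/m\le q/b$. In both cases, (3) and (4) give

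$$\mathrm{Loss}_x\ge\frac b2D(p/b,q/b)\ge\frac{(p-q)^2}{4(v+b/n)}.$$

Finally $b\le mq\le kv$, so $v+b/n\le2v/\lambda$.

For item 3, write $\eta=\operatorname{err}(p,q)$ and $\bar p=p+1/k$. If $b\ge2$, then $v\ge2/m$, and item 2 gives $\mathrm{Loss}_x\ge\lambda v\eta^2/8\ge\lambda\eta^2/(4m)$.

If $b=1$, restrict the integral in item 1 to the subinterval of length $\eta\bar p\le|p-q|$ adjacent to $p$. On it, $t+1/k\le2\bar p$. Since $x\in S$, we have $\omega(t)\ge\frac km\varphi(t)$ for all $t$; for $t\ge1/m$ the right side is at most $m/k\le1$. Hence $\omega\ge1/(4km\bar p^2)$ and $h'\ge\lambda/(2\bar p)$ on the subinterval, and

$$\mathrm{Loss}_x\ge\frac1{4km\bar p^2}\cdot\frac\lambda{2\bar p}\cdot\frac{(\eta\bar p)^2}2=\frac{\lambda\eta^2}{16m\,k\bar p}.$$

For item 4, put $a=p/b>4/m$. We always have $q/b<2/m$, so $q/b<a/2$. If $b\ge2$, the loss equals $bD(a,q/b)\ge bD(a,a/2)$. If $b=1$, the same lower bound follows from item 1, because $\omega=1$ on $[a/2,a]$. Now apply (5). □

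**Lemma 3.4** (The statistic)**.** *Fix Arthur's message and any reply that passes step 3. Then $T$ has sensitivity at most $1/n+8/m$, and*

$$\mathbb ET=\mathrm{Loss}-G,\qquad\operatorname{Var}T=O\Big(\frac1m+\frac{\mathrm{Loss}}n\Big).$$

*Proof.* **Mean.** By (5), $\mathbb ER/(n+1)=\sum_xb_xD(p_x/b_x,0)$. The first two terms of $T$ therefore have total mean $\sum_xb_xD(p_x/b_x,q_x/b_x)$. Including the third term gives $\mathrm{Loss}-G$.

**Sensitivity.** Up to additive constants, the two sums in $T$ are linear combinations of the $H(N_{x,j})$ and of the $H(N_x)$. Every coefficient has absolute value at most $2/m$, by (6) and because $q_x/b_x<2/m$. Replacing one sample and its piece changes each sum by at most $4/m$. It changes $R$ by at most $1$.

**Variance of the sums.** Consider any $Z=\sum_ya_yH(N_y)$, where $N_y$ counts occurrences of $y$ among independent samples. Deleting a sample equal to $y$ changes $Z$ by $a_y/N_y$. By Efron–Stein,

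$$\operatorname{Var}Z\le\mathbb E\sum_{y:N_y\ge1}a_y^2/N_y\le\sum_ya_y^2.$$

For the first sum, this is at most $\frac2m\sum_xq_x\le4/m$. The second has at most $6000m$ nonzero coefficients, so its variance is also $O(1/m)$.

**Variance of $R$.** Deleting a sample changes $R$ only if its piece occurs again, and at most $2R$ samples have this property. Hence $\operatorname{Var}R\le2\mathbb ER$.

Pieces of probability $a\le4/m$ have $D(a,0)\le2na/m$ by (4), so together they contribute at most $2n/m$ to $\mathbb ER/(n+1)$. The other pieces contribute at most $8\,\mathrm{Loss}$, by Lemma 3.3. Thus $\operatorname{Var}(R/(n+1))\le4/m+16\,\mathrm{Loss}/n$. □

*Proof of Theorem 3.1.* Take $C$ large. For any Merlin, each of the following statements fails with probability at most $10^{-3}$.

- $|G|\le\vartheta/8$. This follows from (2), (8) and Chebyshev's inequality.
- If step 3 passes, then $|\tilde T-(\mathrm{Loss}-G)|\le\frac18\max\{\vartheta,\mathrm{Loss}\}$. Indeed, by (2) and Lemma 3.4, the conditional variance of $\tilde T$ is $O(1/C)\cdot\max\{\vartheta,\mathrm{Loss}\}^2$.
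- $\frac1m\sum_{x\in S}(1+kp_x)\le2000$. This average has mean $2$, so Markov's inequality applies.

Assume all three hold.

**Soundness.** If step 3 passes and $\mathrm{Loss}>2\vartheta$, then $\tilde T\ge\frac78\mathrm{Loss}-\vartheta/8>\vartheta$, and Arthur rejects. So acceptance implies $\mathrm{Loss}\le2\vartheta$. Lemma 3.3(3) and Cauchy–Schwarz then give

$$\frac1m\sum_{x\in S}\operatorname{err}(p_x,q_x)\le\sqrt{\frac{16\,\mathrm{Loss}}\lambda}\cdot\sqrt{2000}\le\alpha.$$

**Completeness.** By (7), $\|\hat{\mathbf p}\|_1\le2$ except with probability $10^{-8}$. The cells whose left endpoint is below $\hat p_x$ have total length at most $2\hat p_x+1/k$. Given $\|\hat{\mathbf p}\|_1\le2$, the expected length of the list is therefore at most $6m$. So step 3 passes except with probability $2\cdot10^{-3}$.

If $x$ is unlisted, then $\hat p_x<1/m$ and $\omega_x=0$ on $[0,\hat p_x)$. By Lemma 3.3(1), the loss of the honest list thus equals the loss of the full vector $q=\hat{\mathbf p}$. That vector is independent of Arthur's coins, so (4), (6) and (7) give

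$$\mathbb E\,\mathrm{Loss}\le\frac n2\,\mathbb E\|\hat{\mathbf p}-\mathbf p\|_2^2\le10^{-3}\cdot\frac\vartheta2.$$

The loss is nonnegative, so it is at most $\vartheta/2$ except with probability $10^{-3}$. Then $\tilde T\le3\vartheta/4$, and Arthur accepts. The tags are accurate by the soundness argument.

**Privacy.** Arthur's message and step 3 do not use his samples. For any reply, step 6 is the Laplace mechanism, by Lemma 3.4. The output is determined by its result and the two messages. Merlin's message is a postprocessing of the $\varepsilon'$-DP vector $\hat{\mathbf p}$, whatever Arthur sends.

**Communication.** Since $\alpha\ge k^{-1/4}$, each listed value takes $O(\log k)$ bits. The total is $O(m\log k)$. □

### 3.3 What else is the transcript good for?

Uniform tags alone say little about heavy elements. Merlin's full list covers all scales, and Arthur can use it at no further cost in samples or privacy.

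**Corollary 3.5.** *Under the hypotheses of Theorem 3.1, fix one of the following quantities.*

1. *A sum $\sum_xf_x(p_x)$, where the $f_x$ are known $1$-Lipschitz functions. An example is $\mathrm d_{\mathrm{TV}}(\mathbf p,\mathbf r)$ for a known $\mathbf r$.*
2. *The distance $\mathrm d_{\mathrm{TV}}(\mathbf p,\mathcal P)$ to a nonempty label-invariant property $\mathcal P$, provided $m\ge\alpha^{-2}\log k$.*

*There is an estimate, computed from the transcript, such that for any Merlin, with probability at least $99/100$, either Arthur rejects or the estimate has error $O(\alpha)$.*

*Proof.* We first show that, except with probability $4\cdot10^{-3}$, acceptance implies

$$\sum_x\Big|\int_{p_x}^{q_x}\omega_x\Big|=O(\alpha). \tag{9}$$

By the proof above, we may assume $\mathrm{Loss}\le2\vartheta$. Call $t$ *near* $p_x$ if $|t-p_x|\le\alpha(p_x+1/k)$. The total $\omega$-weight of near points does not depend on Merlin and has mean at most $4\alpha$. It is therefore $O(\alpha)$ except with probability $10^{-3}$.

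At every other point, $|h(t)-h(p_x)|\ge\lambda\alpha/2$ by (3). By Lemma 3.3(1), these points contribute at most $2\,\mathrm{Loss}/(\lambda\alpha)=O(\alpha)$, summed over all $x$ with $b_x=1$.

If $b_x\ge2$, then $q_x\ge2/m$, and (6) gives $|\int_{p_x}^{q_x}\omega_x|\le3|p_x-q_x|$. Since $\sum_xv_x\le3$, Lemma 3.3(2) and Cauchy–Schwarz bound the sum of these terms by $3\sqrt{24\,\mathrm{Loss}/\lambda}=O(\alpha)$. This proves (9).

For item 1, use the estimate $\sum_x\big(f_x(0)+\int_0^{q_x}f_x'\omega_x\big)$. By (9), replacing $q$ with $\mathbf p$ changes it by $O(\alpha)$. After this replacement it is unbiased, with variance at most $1/m\le\alpha^2$ by Claim 3.2.

For item 2, let $W_{\mathbf r}(t)=|\{x:\mathbf r(x)>t\}|$. The integral $\int|W_{\mathbf p}-W_{\mathbf r}|$ is the $\ell_1$ distance between the sorted probability vectors, which is the least $\ell_1$ distance over all relabelings. Hence

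$$\mathrm d_{\mathrm{TV}}(\mathbf p,\mathcal P)=\tfrac12\inf_{\mathbf r\in\mathcal P}\int|W_{\mathbf p}-W_{\mathbf r}|.$$

It suffices to show that $\hat W(t)=\sum_{x:q_x>t}\omega_x(t)$ is within $O(\alpha)$ of $W_{\mathbf p}$ in $L^1$. By (9), we may again replace $q$ with $\mathbf p$.

After this replacement, $\hat W(t)$ is exact for $t\ge1/m$ and unbiased for $t<1/m$. The cell containing $t$ has length at least $(t+1/k)/4$. Bounding the two contributions as in Claim 3.2 gives $\operatorname{Var}\hat W(t)\le5W_{\mathbf p}(t)/(m(t+1/k))$. Since $\int W_{\mathbf p}=1$, Cauchy–Schwarz yields

$$\mathbb E\int|\hat W-W_{\mathbf p}|\le\sqrt{5\ln(1+k/m)/m}=O(\alpha).$$

Markov's inequality completes the proof. □

## 4 Lower bounds

This section proves two theorems. Both allow secret coins and any number of rounds.

**Theorem 4.1.** *There are absolute constants $\alpha_0,m_0>0$ such that the following holds for $\alpha\le\alpha_0$ and $m_0\le m\le k$. Consider an $\varepsilon$-Arthur-private $(m,\alpha)$-tagging protocol in which Arthur takes $n$ samples, with $1\le n\le k$.*

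1. *We have $n=\Omega\Big(\dfrac{\sqrt k}{\alpha\sqrt\varepsilon}+\dfrac k{\alpha^2m\varepsilon}\Big)$.*
2. *If transcripts have at most $c$ bits, then $n=\Omega\Big(\dfrac k{\log^8k}\min\Big\{1,\dfrac1{\alpha^2\sqrt c}\Big\}\Big)$.*
3. *If the protocol is $\varepsilon'$-Merlin-private, then Merlin takes $\Omega(k/\alpha^2+k/(\alpha\varepsilon'))$ samples.*

**Theorem 4.2.** *Consider an $\varepsilon$-Arthur-private protocol in which Arthur takes $n\ge1$ samples and Merlin sends at most $c\ge1$ bits. Suppose the honest Merlin makes Arthur accept with probability at least $2/3$ when $\mathrm d_{\mathrm{TV}}(\mathbf p,\mathbf u_k)\le1/10$. Suppose also that no Merlin makes him accept with probability above $1/3$ when $\mathrm d_{\mathrm{TV}}(\mathbf p,\mathbf u_k)\ge2/5$. Then, for sufficiently large $k$,*

$$n=\Omega\Big(\frac k{\log^4k}\min\Big\{1,\frac1{c\varepsilon}\Big\}\Big).$$

### 4.1 Setting the stage

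Let $\rho=10^4n/k$ and $d=\lceil2\log_2k\rceil$, and write $P_t=\mathrm{Poi}(\rho t)$. For nonzero $z\in[0,\infty)^k$, let $\mathbf p_z=z/\|z\|_1$.

We say that Arthur *runs on $z$* if his input is produced as follows. Draw independent counts $N_x\sim P_{z_x}$, and form the corresponding multiset. If it has fewer than $n$ items, pad it to size $n$ with a fixed element. Give Arthur $n$ of its items, drawn at random without replacement.

If $\|z\|_1\ge k/2$, padding has probability below $10^{-3}$ by Chebyshev's inequality. The input is then within total variation distance $10^{-3}$ of $\mathbf p_z^{\otimes n}$.

If one count increases by $1$, the two inputs can be coupled to differ in at most one position. Privacy therefore implies:

> **(P)** For every Merlin strategy, changing one count by $1$ changes the probability of each transcript by a factor in $[e^{-\varepsilon},e^\varepsilon]$.

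In a tagging protocol this also holds conditionally on $S$, because the law of $S$ does not depend on the data.

Let $g(y)$ be the probability of a transcript event when Arthur runs on $y$ against a fixed strategy, possibly conditioned on $S$. Differentiating a Poisson expectation takes a forward difference, and $e^\varepsilon-1\le2\varepsilon$. So (P) gives, at every $y$,

$$|\partial_xg|\le2\varepsilon\rho,\qquad|\partial_x^2g|\le4\varepsilon\rho^2. \tag{10}$$

For Theorem 4.1, put $\gamma=200\alpha$. Call a triple $(z,z',S)$ *separated* if:

- $\|z\|_1$ and $\|z'\|_1$ lie in $[k/2,2k]$ and differ by at most $\gamma k/100$; and
- at least $m/5$ elements $x\in S$ have $z_x,z'_x\le2$ and $|z_x-z'_x|=\gamma$.

**Lemma 4.3.** *Let $(z,z',S)$ be random and separated with probability at least $0.99$. Suppose each of $z$ and $z'$ is, on its own, independent of $S$. Let Merlin follow the honest strategy for $\mathbf p_z$, and let $E$ be the event that Arthur outputs tags that are $\alpha$-accurate for $\mathbf p_z$. Then*

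$$\Pr[E\text{ when Arthur runs on }z]-\Pr[E\text{ when Arthur runs on }z']\ge0.3.$$

*Proof.* By completeness, the first probability is at least $2/3-0.011$.

In a separated triple, each of the $m/5$ elements satisfies $k|\mathbf p_z(x)-\mathbf p_{z'}(x)|\ge\gamma/2-8\gamma/100$, and both probabilities are at most $4/k$. The average of $\operatorname{err}(\mathbf p_z(x),\mathbf p_{z'}(x))$ over $S$ is thus at least $0.42\gamma/25>2\alpha$. No tags can be accurate for both distributions.

In the second experiment, Merlin's behavior is a valid cheating strategy for $\mathbf p_{z'}$: after seeing $S$, he draws $z$ from its conditional law given $(z',S)$. By soundness, the second probability is at most $1/3+0.011$. □

We also need a moment-matching fact.

**Lemma 4.4.** *Let $0<\gamma\le1$ and $K\ge2$. Let $\mathcal S\subset[0,K]$ be a finite set such that every point of $[0,K]$ is within $K/(4d^2)$ of $\mathcal S$. There is a signed measure $\nu$ on $\mathcal S$ with $\|\nu\|_1\le4d^4\gamma^2/K^2$ such that, for all polynomials $Q$ of degree at most $d$,*

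$$\int Q\,d\nu=\tfrac12Q(1+\gamma)+\tfrac12Q(1-\gamma)-Q(1).$$

*In particular, $\int d\nu=\int t\,d\nu=0$.*

*Proof.* The Markov brothers' inequality gives $\max_{[0,K]}|Q|\le2\max_{\mathcal S}|Q|$. Applying it twice more, the right side has absolute value at most

$$\frac{\gamma^2}2\max_{[0,K]}|Q''|\le\frac{4d^4\gamma^2}{K^2}\max_{\mathcal S}|Q|.$$

Extend this linear functional to $\ell_\infty(\mathcal S)$ by the Hahn–Banach theorem. □

### 4.2 The cost of privacy

*Proof of Theorem 4.1(1).* We apply Lemma 4.3 twice. In both constructions, separation holds with probability $0.99$ by Chebyshev's inequality, provided $m_0$ is large and $\alpha_0$ is small.

First, let $z$ be the all-ones vector, and let $z'_x=1\pm\gamma$ with independent uniform signs. Change Arthur's coordinates from $z$ to $z'$ one at a time. By (10) and Taylor's theorem, each symmetric step changes the probability of $E$ by at most $2\varepsilon\rho^2\gamma^2$. So $2k\varepsilon\rho^2\gamma^2\ge0.3$, which gives $n=\Omega(\sqrt k/(\alpha\sqrt\varepsilon))$.

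Second, let $J=\lfloor1/\gamma\rfloor$, and let the $z_x$ be independent and uniform on the grid $\{1,1+\gamma,\dots,1+(J-1)\gamma\}$. Outside $S$, set $z'_x=z_x$. For $x\in S$, take a uniform step $\pm\gamma$, staying put if the step would leave the grid. This walk preserves the uniform law, so $z'$ is independent of $S$.

Condition on $(z,S)$, and again change one coordinate at a time. A step from an interior point costs at most $2\varepsilon\rho^2\gamma^2$. A step from an endpoint costs at most $\varepsilon\rho\gamma$, and endpoints have probability $2/J\le4\gamma$. Hence

$$0.3\le m\varepsilon\gamma^2(2\rho^2+4\rho).$$

Since $\rho\le10^4$, this gives $n=\Omega(k/(\alpha^2m\varepsilon))$. □

*Proof of Theorem 4.1(3).* Let $z_x=1\pm\gamma$ with independent uniform signs. Run both honest parties on $z$. For Merlin, who takes $M$ samples, use the rate $\rho'=10^4M/k$.

With probability at least $0.65$, Arthur outputs accurate tags and $|\|z\|_1-k|\le\gamma k/100$. Guess the sign of $z_x-1$ to be that of $q_x-1/k$, and guess arbitrarily if Arthur rejects. On the event above, a wrong guess forces $\operatorname{err}(\mathbf p_z(x),q_x)\ge0.3\gamma=60\alpha$. The expected fraction of correct guesses in $S$ is therefore at least $0.65\cdot\frac{59}{60}>0.63$.

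It follows that for some $S$, some $x\in S$ and some setting of the other signs, flipping the sign of $x$ changes the law of the transcript by at least $0.26$ in total variation.

Flip it first for Arthur and then for Merlin. Recall that $\mathrm d_{\mathrm{TV}}(\mathrm{Poi}(a),\mathrm{Poi}(b))\le|\sqrt a-\sqrt b|$. Arthur's flip costs at most $2\gamma\sqrt\rho\le0.1$, for small $\alpha_0$. Merlin's flip costs at most $2\gamma\sqrt{\rho'}$. It also costs at most $4\gamma\varepsilon'\rho'$, by (10) applied to Merlin. Both quantities must be at least $0.16$, which proves the claim. □

### 4.3 The statistical term

*Proof of Theorem 4.1(2).* Let $K=1/\rho$. We may assume $K\ge4d^2$, since otherwise $n=\Omega(k/d^2)$. Define nodes

$$s_0=1,\qquad s_{i+1}=\min\{2s_i,\ s_i+K/(4d^2),\ K\},$$

ending at $s_r=K$, where $r=O(d^2)$. Let $\nu$ be given by Lemma 4.4 for these nodes. Set

$$f_i=\tfrac14\sum_{l\le i}\nu(s_l),\qquad F=d^4\gamma^2/K^2.$$

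Then $|f_i|\le F$ and $\sum_{i<r}f_i(e_{s_{i+1}}-e_{s_i})=-\nu/4$. We may assume $8rFK\le1$, since otherwise $n=\Omega(k/(\alpha^2d^6))$.

**The hard pair.** The pairs $(z_x,z'_x)$ are i.i.d. and independent of $S$. The law $\mu$ of $z_x$ puts mass $1/(2rs_i)$ on $s_i$ for $i\ge1$. The remaining mass, at least $1/2$, is on $s_0$. We obtain $z'_x$ by moving probability mass as follows.

- Mass $1/8$ moves from $1$ to each of $1+\gamma$ and $1-\gamma$.
- Mass $|f_i|$ moves from $s_i$ to $s_{i+1}$ if $f_i>0$, and in the opposite direction otherwise.

Since $8rFK\le1$, at least a quarter of each atom stays in place.

We have $z_x\ge1$, $\mathbb Ez_x\le3/2$ and $\mathbb Ez_x^2\le3K/2$, where $K\le k/10^4$. The difference $z'_x-z_x$ has mean $0$ and second moment at most $\gamma^2+FK^2\le2d^4\gamma^2$. By Chebyshev's inequality, the triple is separated with probability at least $0.99$ when $m_0$ is large.

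**Interpolation.** Let $J_0$ and $J_1$ be the laws of $(z_x,N_x)$ when Arthur runs on $z$ and on $z'$, respectively. Put $J_\theta=(1-\theta)J_0+\theta J_1$, so that $J_\theta\ge J_0/4$. Let $\phi(\theta)$ be the probability of $E$ when the pairs $(z_x,N_x)$ are i.i.d. with law $J_\theta$. This is a polynomial in $\theta$, and Lemma 4.3 gives $\phi(0)-\phi(1)\ge0.3$. We will bound $\phi'$.

Let $A_i=\sum_{l\le i}(J_1-J_0)(s_l,\cdot)$, a signed measure on counts with total mass zero. Summation by parts gives

$$J_1-J_0=\sum_{i<r}(e_{s_i}-e_{s_{i+1}})\otimes A_i+e_K\otimes A_r. \tag{11}$$

Write $\Delta=\frac12P_{1+\gamma}+\frac12P_{1-\gamma}-P_1$. For $i<r$, the measure $A_i$ is $\Delta/4$ plus at most $r$ terms $f_l(P_{s_{l+1}}-P_{s_l})$ with $l\le i$. Also, $A_r=\frac14(\Delta-\int P_t\,d\nu)$.

Expand $P_t=\sum_j\frac{(\rho t)^j}{j!}(e_1-e_0)^{*j}$, where $*$ denotes convolution. For $t\le K$, the $j$-th term has $\ell_1$ norm at most $2^j/j!$. The terms with $j\le d$ cancel in $A_r$. So $\|A_r\|_1\le\sum_{j>d}2^j/j!\le k^{-2}$ for large $k$.

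**The other measures are small.** For $1\le s\le K$, define the Hilbert norm $\|A\|_s^2=\sum_je^jA(j)^2/P_s(j)$. A direct calculation gives

$$\langle P_a,P_b\rangle_s=e^{\psi},\qquad\psi=\rho\,(eab/s-a-b+s).$$

For $a,b\in[0,2s]$, we have $\psi=O(1)$. Its partial derivatives satisfy $\psi_a,\psi_b=O(\rho)$ and $\psi_{ab}=e\rho/s$. Since $\rho s\le1$,

$$\partial_a^2\partial_b^2e^\psi=(2\psi_{ab}^2+4\psi_a\psi_b\psi_{ab}+\psi_a^2\psi_b^2)\,e^\psi=O(\rho^2/s^2).$$

Thus $\|P_a\|_s=O(1)$ and $\|\partial_a^2P_a\|_s=O(\rho/s)$. By Taylor's theorem, $\|A_i\|_{s_i}=O(\gamma^2\rho/s_i+rF)$. With $\kappa_i=1/(56rs_i)$, we obtain

$$\eta:=\sqrt e\,\max_{i<r}\frac{\|A_i\|_{s_i}}{\kappa_i}=O(d^8\gamma^2\rho). \tag{12}$$

**Reduction to independent inputs.** Since $P_{s_{i-1}}\le eP_{s_i}$ pointwise and $\kappa_{i-1}\le2\kappa_i$,

$$\sum_{i<r}\kappa_i(e_{s_i}+e_{s_{i+1}})\otimes P_{s_i}\le J_0/4\le J_\theta.$$

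So $J_\theta$ is a mixture of these $r$ product components and a remainder. Call $x$ *active* if it is drawn from one of the product components.

For $x$ in component $i$, let $\sigma_x=1$ if $z_x=s_i$, and $\sigma_x=-1$ otherwise. Let $a_x=A_i(N_x)/(\kappa_iP_{s_i}(N_x))$. Put $Z=\sum_{x\text{ active}}\sigma_xa_x$. By (11) and the product rule,

$$|\phi'(\theta)|\le|\mathbb E[\mathbb 1_EZ]|+1/k. \tag{13}$$

From now on, condition on every coordinate's component, and on $(z_x,N_x)$ for the inactive $x$. The active signs and counts are then all independent. The signs are uniform, and each $a_x$ has mean zero.

Let $\Pi$ be the transcript together with the bit $\mathbb 1_E$, which is a function of the transcript and $z$. The probability of a value of $\Pi$ is a function of $z$ times a function of $N$. So $\sigma$ and $N$ remain independent given $\Pi$. Define

$$\bar\sigma_x=\mathbb E[\sigma_x\mid\Pi,\sigma_{<x}],\qquad\bar a_x=\mathbb E[a_x\mid\Pi,N_{>x}].$$

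**Using privacy.** Take $x$ in component $i$, and let $Q$ be the law of $N_x$ given $(\Pi,N_{>x})$. By (P), the ratio $Q(j)/P_{s_i}(j)$ grows by a factor of at most $e$ with each step in $j$. At $j=0$ it is at most $1/P_{s_i}(0)\le e$. Hence $Q(j)\le e^{j+1}P_{s_i}(j)$.

By (12), the second moment of $a_x$ is at most $\eta^2$ under both $Q$ and $P_{s_i}$. Write $Q-P_{s_i}=(\sqrt Q-\sqrt{P_{s_i}})(\sqrt Q+\sqrt{P_{s_i}})$. Cauchy–Schwarz gives $\bar a_x^2\le4\eta^2\,\mathrm{KL}(Q\|P_{s_i})$. The chain rule and Pinsker's inequality now yield

$$\sum_x\mathbb E\bar a_x^2\le4\eta^2I(N;\Pi)=O(\eta^2c),\qquad\sum_x\mathbb E\bar\sigma_x^2\le2I(\sigma;\Pi)=O(c). \tag{14}$$

**Bounding the derivative.** Let $Y_x=(\sigma_x-\bar\sigma_x)(a_x-\bar a_x)$. Given $\Pi$, expectations factor into a part depending on $\sigma$ and a part depending on $N$. The first factor of $Y_x$ is orthogonal to all functions of $\sigma_{<x}$, and the second to all functions of $N_{>x}$. Consequently,

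$$\mathbb E[Y_x\mid\Pi]=0,\qquad\mathbb E[Y_xY_y]=0\ \ (x\ne y),\qquad\mathbb E[Y_xZ]=\mathbb EY_x^2.$$

Moreover,

$$\mathbb EY_x^2=\mathbb E[(1-\bar\sigma_x^2)(a_x-\bar a_x)^2]\ge\mathbb Ea_x^2-\mathbb E\bar a_x^2-\eta^2\,\mathbb E\bar\sigma_x^2.$$

Together with (14), these facts give

$$\mathbb E\big[\mathbb E[Z\mid\Pi]^2\big]\le\mathbb E\Big(Z-\sum_xY_x\Big)^2=\sum_x\big(\mathbb Ea_x^2-\mathbb EY_x^2\big)=O(\eta^2c).$$

The event $E$ is determined by $\Pi$, so $|\mathbb E[\mathbb 1_EZ]|=O(\eta\sqrt c)$. This bound holds for every outcome of the conditioning. By (12) and (13),

$$0.3\le O(d^8\gamma^2\rho\sqrt c)+1/k,$$

which proves the claim. □

### 4.4 The decision problem

*Proof of Theorem 4.2.* Let $B=1000d^4$ and $\beta=2c$. Suppose the claimed bound fails, with a sufficiently small implied constant. Then $\xi:=2B\rho$ satisfies

$$\xi\le1,\qquad100\,\xi\varepsilon\le\frac1{2\beta}. \tag{15}$$

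**The priors.** Apply Lemma 4.4 with $\gamma=1$, $K=B$ and any sufficiently fine grid. This gives $\nu=\nu^+-\nu^-$ with $\|\nu\|_1\le0.004/B$. Let $\mu_{\rm yes}$ and $\mu_{\rm no}$ be the normalizations of

$$e_1+\nu^+\qquad\text{and}\qquad\tfrac12e_0+\tfrac12e_2+\nu^-.$$

These laws are supported on $[0,B]$, and their first $d$ moments agree.

Under $\mu_{\rm yes}$, we have $\mathbb E|z_x-1|\le0.004$. Under $\mu_{\rm no}$, each of the values $0$ and $2$ has probability at least $0.49$. By Hoeffding's inequality, the following hold with probability $1-o(1)$.

- For $z\sim\mu_{\rm yes}^{\otimes k}$: $\|z\|_1\ge k/2$ and $\mathrm d_{\mathrm{TV}}(\mathbf p_z,\mathbf u_k)\le1/10$.
- For $z\sim\mu_{\rm no}^{\otimes k}$: $\|z\|_1\ge k/2$ and $\mathrm d_{\mathrm{TV}}(\mathbf p_z,\mathbf u_k)\ge2/5$.

**The smoothed value.** Consider the tree of transcripts, with Merlin speaking one bit at a time. Give each rejecting leaf weight $0$. Give each accepting leaf $\pi$ the weight $V_\pi(z)$, defined as the probability of $\pi$ when Arthur runs on $z$ and Merlin sends the bits prescribed by $\pi$.

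Taking sums at Arthur's nodes and maxima at Merlin's nodes computes the optimal acceptance probability $\mathrm{val}(z)$. Let $V(z)$ be the result of using $(v_0^\beta+v_1^\beta)^{1/\beta}$ in place of $\max\{v_0,v_1\}$. Each path has at most $c$ Merlin nodes, so by induction

$$\mathrm{val}(z)\le V(z)\le2^{c/\beta}\,\mathrm{val}(z)=\sqrt2\,\mathrm{val}(z).$$

For large $k$, completeness and soundness give

$$\mathbb E_{\mu_{\rm yes}^{\otimes k}}V\ge0.66,\qquad\mathbb E_{\mu_{\rm no}^{\otimes k}}V\le0.49. \tag{16}$$

**Analyticity.** Fix all coordinates except $z_x=w$. Each leaf weight is an entire function of the form

$$V_\pi(w)=e^{-\rho w}\sum_{j\ge0}\frac{(\rho w)^j}{j!}\,g_j,$$

where $g_j$ is the weight conditioned on $N_x=j$. By (P), either all the $g_j$ vanish, or $e^{-\varepsilon j}\le g_j/g_0\le e^{\varepsilon j}$ for all $j$. In the second case, for complex $w$ with $|w|<2B$, (15) gives

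$$\left|\frac{V_\pi(w)}{g_0}-1\right|\le e^\xi\sum_j\frac{\xi^j}{j!}(e^{\varepsilon j}-1)=e^\xi\big(e^{\xi e^\varepsilon}-e^\xi\big)\le100\,\xi\varepsilon\le\frac1{2\beta}.$$

So on this disk, each leaf weight is either identically zero or takes values in the sector

$$\Sigma=\{v\ne0:\ |\arg v|\le1/\beta\}.$$

The sector $\Sigma$ is closed under addition. Raising to the power $\beta$ maps it to the sector $|\arg v|\le1$, which is also closed under addition because $1<\pi/2$. The principal $\beta$-th root maps that sector analytically back to $\Sigma$.

Now induct up the tree, ignoring nodes that are identically zero. The function $V$ extends analytically to $|w|<2B$, and has nonnegative real part there.

**Replacement.** At $w=0$ we have $V\le\sqrt2$. By Carathéodory's inequality, the $j$-th Taylor coefficient of $V$ has absolute value at most $3(2B)^{-j}$. On $[0,B]$, the function $V$ is therefore within $3\cdot2^{-d}$ of a polynomial of degree $d$.

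The first $d$ moments of the priors agree. So changing the law of one coordinate from $\mu_{\rm yes}$ to $\mu_{\rm no}$ changes $\mathbb EV$ by at most $6\cdot2^{-d}$. Changing all $k$ coordinates in turn changes it by at most $6/k$. For large $k$, this contradicts (16). □
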